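# Sharp Bounds for Transported Means at Data-Dependent Reference Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A transported mean averages bundle-valued observations after carrying them along shortest paths to a reference point. When that point is fixed in advance, Das and Snášel give dimension-free concentration at rate $n^{-1/2}$. We determine how much of this survives when the point is computed from the same data. On closed manifolds of dimension $d\ge3$ with bounded geometry, if the point minimizes the empirical Fréchet function to within $\varepsilon$, the worst-case error has exact order
$$\min\Big\{1,\ \sqrt{d\log d/n}+\sqrt{d\varepsilon}\Big\}.$$
The upper bound holds for every sampling law, with no assumption on cut loci or on uniqueness of the mean. Both terms are attained on tangent bundles of nearly round projective spaces. The first, including its logarithm, occurs at every exact empirical Fréchet mean. The second is a holonomy floor that no estimator and no sample size can remove, even when the whole support lies in a normal ball about the chosen point.

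## 1 Introduction

Suppose that winds measured at many stations are to be summarized by one arrow. The measurements lie in different tangent planes, so they must be carried to a common location before they are averaged. The natural location is the center of the stations, found numerically. The data are then used twice: to choose the location, and to form the average. A small move of the location can switch the shortest route from a distant station, and the vector arriving from that station then turns by the holonomy between the two routes.

Das and Snášel [DS] study such averages in a general vector bundle. For a fixed reference point, their Hoeffding bound involves neither the dimension of the base nor the rank of the bundle. They also propose the empirical Fréchet mean as a reference point [DS, §4.1]. There they invoke Lipschitz dependence of transport on that point, and they advise a fixed point near cut loci.

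They further state a minimax lower bound containing a holonomy term that does not decay with $n$ [DS, Theorem 4]. For a fixed point and transport rule this cannot hold as stated, since the average of $n$ i.i.d. vectors of norm at most $B$ has mean squared error at most $B^2/n$. We show that a minimax holonomy floor does exist once the point depends on the data, and we find its size.

**Contributions.**

- We prove a distribution-free bound, valid simultaneously at all approximate empirical Fréchet means (Theorem 2). It rests on a quantitative form of the fact that Fréchet means avoid cut loci (Proposition 1).
- We construct a smooth metric, arbitrarily close to the round one, on which transported means obey no uniform law of large numbers. On it every estimator suffers a floor of order $\min\{1,\sqrt{d\varepsilon}\}$ (Theorem 3).
- We show that dimension-free concentration fails at the exact empirical Fréchet mean, by the factor $\sqrt{d\log d}$ (Theorem 4).

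**Scope and reading guide.** Section 3 fixes the model. Section 4 states the sharp rate and the upper bound, and Section 5 states the lower bounds. The appendices contain complete proofs.

## 2 Related Work

Concentration in a fixed fiber follows from Hilbert-space inequalities [Pi]. The cut locus of a Fréchet mean is a null set, as shown by Lytchak and Huckemann [LH] following Le and Barden [LB]. Proposition 1 uses the semiconcavity mechanism of [LH]. Limit theorems that allow mass near the cut locus appear in [HLW] and in Nakabayashi [Na]. The latter brackets gradients by second differences, an idea also used here, but is asymptotic and assumes a unique mean and a locally $C^{1,\alpha}$ Fréchet function. Fréchet means themselves admit no uniform rate of estimation [HEH], so our bound cannot come from locating the mean.

Tian and Royset [TR] disprove uniform laws for subdifferentials of random convex functions. Theorem 3(i) is a geometric counterpart, and it likewise encodes bits along a sequence of parameter values. For convex losses the failure can occur at an empirical minimizer [ADS]. Theorem 2 excludes this for transported means, because squared distances have concave kinks. Conformal changes of metric are used in [DBM] to make the VC dimension of balls large. The parity prior in Theorem 3(ii) is adapted from Elder [El]. Planting exponentially many candidate minimizers, as we do for Theorem 4, is familiar from lower bounds for empirical risk minimization [Fe].

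## 3 Method

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d\ge3$. Let $E\to M$ be a real vector bundle of any finite rank, with a bundle metric and a compatible connection of curvature $\Omega$.

**Assumption 1 (Bounded geometry).** For some $\Lambda\ge4$, the diameter, the absolute sectional curvatures $|K|$ and $\|\Omega\|_{\rm op}$ are at most $\Lambda$, and the injectivity radius is at least $1/\Lambda$.

**Assumption 2 (Bounded section).** The Borel section $s$ satisfies $\|s\|\le B$.

Every pair $(M,E)$ satisfies Assumption 1 for some $\Lambda$. A *transport rule* is a Borel choice of a minimizing geodesic for each pair $(x,y)$, with parallel transport $P_{x\to y}$. Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and empirical measure $\mu_n$. Writing $\mu f=\int f\,d\mu$, put
$$f_y(x)=P_{x\to y}s(x),\qquad m(y)=\mu f_y,\qquad \bar Y_n(y)=\mu_nf_y,\qquad Z_n(y)=\|\bar Y_n(y)-m(y)\|.$$
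Thus the error is measured in the fiber where the average is reported.

Let $\rho_x(y)=\frac12\operatorname{dist}(x,y)^2$. The Fréchet function of a law $\nu$ and its set of $\varepsilon$-approximate means are
$$F_\nu(y)=\int\rho_x(y)\,d\nu(x),\qquad \mathcal F_\varepsilon(\nu)=\{y:F_\nu(y)\le\min F_\nu+\varepsilon\}.$$
Define
$$R_\Lambda(d,n,\varepsilon)=\sup\ \mathbb E\,Z_n(\hat y).$$
The supremum is over all $(M,E,s)$ satisfying the assumptions with $B=1$, all laws and transport rules, and all measurable choices $\hat y=\hat y(X_1,\dots,X_n)\in\mathcal F_\varepsilon(\mu_n)$.

## 4 Main concentration results

**Theorem 1 (Sharp rate).** There are an absolute constant $c>0$ and a constant $C_\Lambda$ such that, for all $d\ge3$, $n\ge1$ and $\varepsilon\ge0$,
$$c\min\Big\{1,\sqrt{\tfrac{d\log d}{n}}+\sqrt{d\varepsilon}\Big\}\le R_\Lambda(d,n,\varepsilon)\le C_\Lambda\min\Big\{1,\sqrt{\tfrac{d\log d}{n}}+\sqrt{d\varepsilon}\Big\}.$$

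The upper bound has the following uniform version.

**Theorem 2 (Concentration at approximate Fréchet means).** Under Assumptions 1 and 2, for every $\mu$, $\varepsilon\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{y\in\mathcal F_\varepsilon(\mu_n)}Z_n(y)\le C_\Lambda B\left(\sqrt{\frac{d\log d+\log(2/\delta)}{n}}+\sqrt{d\varepsilon}\right).$$

The geometric input is a bound on average holonomy. For a loop $\Gamma$ put $\operatorname{hol}(\Gamma)=\|P_\Gamma-I\|_{\rm op}$. Let $\omega(x;y,h)$ be the maximum of $\operatorname{hol}$ over all triangles with minimizing sides and vertices $x,y,y'$, where $\operatorname{dist}(y,y')\le h$. It is at most $2$, and it is upper semicontinuous in $x$ by compactness.

**Proposition 1 (Average holonomy at a Fréchet mean).** Under Assumption 1, for every law $\nu$, every $y\in\mathcal F_\varepsilon(\nu)$ and every $h\ge0$,
$$\int\omega(x;y,h)\,d\nu(x)\le C_\Lambda\big(dh+\sqrt{d\varepsilon}\big).$$

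### 4.1 Using the bounds in practice

A tolerance $\varepsilon\le(\log d)/n$ makes the floor no larger than the sampling term. The tolerance refers to the global minimum, so stationarity alone does not certify it.

If $y_0$ is any population Fréchet mean, Proposition 1 with $\nu=\mu$ gives
$$\|P_{y\to y_0}m(y)-m(y_0)\|\le C_\Lambda B\,d\cdot\operatorname{dist}(y,y_0)\qquad\text{for all }y.$$
This supplies the Lipschitz estimate needed in [DS, §4.1], even when individual transports are discontinuous.

## 5 Holonomy floor and lower bounds

In this section $M=\mathbb{RP}^d$ and $E=TM$ with the Levi-Civita connection. Both examples satisfy the assumptions with $\Lambda=4$ and $B=1$, and the conclusions hold for every transport rule.

### 5.1 Minimax lower bound

Call $y$ *regular* for $\mu$ if $\operatorname{supp}\mu$ lies in a ball about $y$ of radius less than $\operatorname{inj}(y)$. This is the normal-ball hypothesis of [DS], so their Hoeffding bound applies at each fixed regular point.

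**Theorem 3 (Holonomy floor).** For every $d\ge3$ there are a smooth metric on $\mathbb{RP}^d$, arbitrarily $C^\infty$-close to the round metric, and a smooth vector field $s$ with the following properties.

(i) There is a law $\mu$ such that, for every $n$ and every sample from its support, some regular point $y$ has $Z_n(y)\ge\frac12$.

(ii) Let $\varepsilon>0$, $p=\frac1{20}\min\{1,\sqrt{d\varepsilon}\}$ and $n\ge d/p$. There is a measurable choice $\hat y\in\mathcal F_\varepsilon(\mu_n)$, not depending on $\mu$, such that every estimator $\hat m\in T_{\hat y}M$ satisfies
$$\sup_\mu\ \mathbb P_\mu\big(\hat y\text{ is regular and }\|\hat m-m(\hat y)\|\ge p/4\big)\ge0.15.$$

The estimator may know $g$, $s$ and the rule $\hat y$.

### 5.2 The cost of an exact Fréchet mean

**Theorem 4 (Dimension dependence).** There are absolute constants $c>0$ and $d_0$ with the following property. For every $d\ge d_0$ there are a smooth metric on $\mathbb{RP}^d$ with $|K-1|=O(d^{-1/8})$, a smooth vector field $s$ and a law $\mu$ such that, for every $n\ge d\log d$,
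$$\mathbb P\Big(Z_n(y)\ge c\sqrt{d\log d/n}\ \text{ for every }y\in\mathcal F_0(\mu_n)\Big)\ge0.9.$$

Both constructions start from the same observation. Orthogonal points of round projective space are joined by two shortest arcs, which transport a vector normal to the arcs with opposite signs. A small conformal change selects one arc for each pair of an observation and a candidate reference point. In Theorem 3 the candidates realize every continuous sign pattern on a Cantor set. In Theorem 4 they realize all patterns on about $d\log d$ atoms, and the metric steers the Fréchet mean to a pattern correlated with the sampling noise.

## 6 Comparison with Related Works

| Work | Reference point | Assumption on the law | Conclusion |
|---|---|---|---|
| [DS] | Fixed | Unique shortest paths | Error $O(n^{-1/2})$ |
| [LB], [LH] | Population mean | Moments only | Cut locus has mass zero |
| [Na] | Empirical mean | Unique mean, $C^{1,\alpha}$ Fréchet function | Limit law for the gradient |
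| This work | Any $\varepsilon$-approximate empirical mean | None ($M$ closed) | Matching finite-sample bounds in $d,n,\varepsilon$ |

## 7 Conclusion

Transport to an exact empirical Fréchet mean retains the rate $n^{-1/2}$ for every law, at a worst-case cost of $\sqrt{d\log d}$. An approximate mean adds a worst-case floor of order $\sqrt{d\varepsilon}$.

**Limitations and outlook.** Theorem 4 concerns the transported average, whereas Theorem 3(ii) covers all estimators. The examples use singular laws, and the choice of $\hat y$ in Theorem 3 is adversarial within the tolerance. Computing the reference point from an independent sample avoids both effects. We have not optimized the dependence on $\Lambda$ or treated surfaces.

## References

[ADS] F. Areces, J. Duchi, M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.

[BK] P. Buser, H. Karcher. *Gromov's almost flat manifolds*. Astérisque 81, 1981.

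[DBM] D. Do, G. Bhusal, K. Miller, E. Merkurjev, S. Wojtowytsch. VC-dimension and generalization in geometric machine learning with applications to active learning. arXiv:2611.13337.

[dC] M. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

[DS] S. Das, V. Snášel. Sharp concentration bounds for bundle-valued statistics on manifolds. arXiv:2607.10592.

[El] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

[Fe] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[HEH] S. Hundrieser, B. Eltzner, S. Huckemann. A lower bound for estimating Fréchet means. Preprint, 2024.

[HLW] T. Hotz, H. Le, A. Wood. Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields*, 2024.

[LB] H. Le, D. Barden. On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.* 46, 2014.

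[LH] A. Lytchak, S. Huckemann. Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.

[Na] Y. Nakabayashi. Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.

[Os] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.

[Pe] P. Petersen. *Riemannian Geometry*, 3rd ed. Springer, 2016.

[Pi] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[TR] L. Tian, J. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

---

**Appendix roadmap.** Appendix A collects the tools. Appendix B proves Proposition 1 and Theorem 2. Appendices C and D prove Theorems 3 and 4, and Appendix E deduces Theorem 1. Constants depend only on $\Lambda$ in A.1, A.2 and B, and are absolute elsewhere. They never depend on $d$.

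## A Preliminaries

### A.1 Standard results

Under Assumption 1 we use the following facts.

**(F1) Curvature bounds holonomy** [BK, §6.2]. The boundary of a piecewise smooth map $H:[0,1]^2\to M$ has $\operatorname{hol}\le\Lambda\sup|\partial_uH||\partial_tH|$. Also, $\operatorname{hol}$ is subadditive under concatenation and invariant under conjugation and reversal.

**(F2) Semiconcavity** (Hessian comparison [Pe]). If $\exp_yv=x$ and $|v|=\operatorname{dist}(x,y)$, then for all $a\in T_yM$,
$$\rho_x(\exp_ya)\le\rho_x(y)-\langle v,a\rangle+C|a|^2.$$

**(F3) Covering** (Bishop–Gromov [Pe]). For $0<h\le1$, $M$ has an $h$-net of at most $(C/h)^d$ points.

**(F4) Bernstein's inequality** [Pi]. If $f$ is Hilbert-valued with $\|f\|\le2$, then with probability at least $1-2e^{-t}$,
$$\|\mu_nf-\mu f\|\le C\Big(\sqrt{t\,\mu\|f\|^2/n}+t/n\Big).$$

### A.2 Holonomy of thin triangles

**Lemma 1.** Let $y'=\exp_ya$, and let $\Pi_u$ be Levi-Civita transport from $y$ along $u\mapsto\exp_y(ua)$.

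(a) Every loop of length $\ell$ has $\operatorname{hol}\le C\ell$.

(b) If $|v|,|v'|\le\Lambda$ and $\exp_yv=\exp_{y'}\Pi_1v'$, the resulting geodesic triangle has $\operatorname{hol}\le C(|a|+|v'-v|)$.

(c) If $|a|\le|b|\le1$, then $\operatorname{dist}(\exp_yb,\exp_{y'}\Pi_1(b-a))\le C|b|^2$.

*Proof.* If $\ell\ge1/\Lambda$, part (a) follows from $\operatorname{hol}\le2$. Otherwise parametrize the loop at constant speed and contract it radially to its base point. Rauch comparison bounds the two partial derivatives of this contraction by $\ell$ and $\ell/2$, so (F1) applies.

For (b) and (c), set
$$H(u,t)=\exp_{\exp_y(ua)}\big(t\,\Pi_u((1-u)v+uv')\big).$$
The Jacobi field $J=\partial_uH$ satisfies
$$J(0)=\Pi_ua,\qquad J'(0)=\Pi_u(v'-v),\qquad |J''|\le\Lambda\max(|v|,|v'|)^2|J|.$$
Gronwall's inequality gives $|J|\le C(|a|+|v'-v|)$. In (b), the boundary of $H$ is the triangle with the loop $H(\cdot,1)$ inserted. Apply (F1) to $H$ and (a) to that loop.

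In (c), take $v=b$ and $v'=b-a$. Then $J(0)+J'(0)=0$, so Taylor's formula in a parallel frame gives $|J(1)|\le C|b|^2$. This bounds the length of $H(\cdot,1)$. ∎

### A.3 Nearly round projective spaces

Let $g_0$ be the metric of curvature one, and write $[z]$ for the line through $z\in\mathbb R^{d+1}\setminus\{0\}$. A choice of unit lift $z$ identifies $T_{[z]}\mathbb{RP}^d$ with $z^\perp$. Changing the lift changes the sign of this identification. Distance in the lifted metric on $S^d$ is denoted $\widetilde{\operatorname{dist}}$.

**Lemma 2.** Let $g=e^{2\phi}g_0$ on $\mathbb{RP}^d$ with $\phi\ge0$ smooth. Suppose $\phi$, $|\nabla\phi|$ and $\|\nabla^2\phi\|_{\rm op}$ are at most $\eta$, where $\eta$ is below a small absolute constant. Then
$$|K-1|\le C\eta,\qquad\|\Omega\|_{\rm op}\le2,\qquad\operatorname{diam}\le2,\qquad\operatorname{inj}\ge\pi/2.$$
If no projective line through $y$ lies in $\{\phi=0\}$, then $\operatorname{inj}(y)>\pi/2$.

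*Proof.* The diameter is at most $e^\eta\pi/2$. The curvature bounds follow from the conformal change formula, whose correction is the Kulkarni–Nomizu product of $g_0$ with $\nabla^2\phi-d\phi\otimes d\phi+\frac12|d\phi|^2g_0$.

By Klingenberg's theorem [dC, Ch. 13], a closed simply connected manifold with $\frac12\le K\le\frac32$ has injectivity radius at least $\pi\sqrt{2/3}>2$. Applying this to the double cover gives
$$\operatorname{inj}([z])\ge\min\{2,\tfrac12\widetilde{\operatorname{dist}}(z,-z)\}.$$
Since $g\ge g_0$, we have $\widetilde{\operatorname{dist}}(z,-z)\ge\pi$. Equality requires a half great circle from $z$ to $-z$ on which $\phi=0$. ∎

## B Proof of the upper bound

### B.1 Proof of Proposition 1

By monotonicity we may assume $h>0$. Put $r=4\sqrt d\,h+\sqrt\varepsilon$. If $r>1$, the claim follows from $\omega\le2$, so assume $r\le1$.

*Step 1: Second differences.* For $b\in T_yM$ with $|b|=r$, let
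$$Q_b(x)=2\rho_x(y)-\rho_x(\exp_yb)-\rho_x(\exp_y(-b)).$$
Since $y\in\mathcal F_\varepsilon(\nu)$, we have $\nu Q_b\le2\varepsilon\le2r^2$.

*Step 2: A pointwise bound.* Take any triangle in the definition of $\omega(x;y,h)$, and describe it by $a,v,v'$ as in Lemma 1(b), with $|a|\le h$. The function $\rho_x$ is $\Lambda$-Lipschitz. Lemma 1(c), followed by (F2) at $y'$ and then at $y$, gives
$$\rho_x(\exp_yb)\le\rho_x(y)-\langle v,a\rangle-\langle v',b-a\rangle+Cr^2.$$
Also $\rho_x(\exp_y(-b))\le\rho_x(y)+\langle v,b\rangle+Cr^2$. Therefore $Q_b(x)\ge\langle v'-v,b-a\rangle-Cr^2$. As $Q_b=Q_{-b}$,
$$Q_b(x)\ge|\langle v'-v,b\rangle|-h|v'-v|-Cr^2.$$

*Step 3: Averaging.* Let $\bar Q$ be the average of $Q_b$ over the sphere $|b|=r$. The average of $|\langle v'-v,b\rangle|$ is at least $r|v'-v|/(2\sqrt d)$, while $h\le r/(4\sqrt d)$. Hence
$$|v'-v|\le\frac{4\sqrt d}{r}\big(\bar Q(x)+Cr^2\big).$$
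The right side does not depend on the triangle. Lemma 1(b) and Step 1 now give $\int\omega\,d\nu\le C(h+\sqrt d\,r)$, as required. ∎

### B.2 Proof of Theorem 2

We use chaining with brackets, as in [Os], but need the brackets to be small only along chains that end at an approximate mean.

Take $B=1$, and put
$$L=d\log d+\log(2/\delta),\qquad\tau=\sqrt{L/n}+\sqrt{d\varepsilon}.$$
Since $Z_n\le2$, assume $\tau\le1$. Let $J$ be the largest integer with $2^{-J}\ge\tau$.

*Step 1: Concentration on nets.* Let $\mathcal N_j$ be a net of mesh $h_j=2^{-j}/d$. By (F3) we may take $\log|\mathcal N_j|\le C(j+1)d\log d$. For $p\in\mathcal N_j$ and $\operatorname{dist}(p,q)\le2h_j$, put
$$\omega_{j,p}=\omega(\cdot\,;p,2h_j),\qquad D_{p,q}=f_p-P_{q\to p}f_q.$$
Since transports are isometries,
$$\|D_{p,q}\|\le\omega_{j,p}\le2,\qquad|Z_n(p)-Z_n(q)|\le\|(\mu_n-\mu)D_{p,q}\|.\tag{1}$$
At each level $j\le J$, apply (F4) with $t_j=C_1(j+1)L$ to all $f_p$, all $\omega_{j,p}$, and all such $D_{p,q}$ with $q\in\mathcal N_{j+1}$. For large $C_1$, a union bound shows that these inequalities hold together with probability at least $1-\delta$. Work on this event.

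For $j\le J$ we have $t_j/n\le C(j+1)\tau^2\le C2^{-j}$. The inequality for $\omega_{j,p}$, together with $\omega_{j,p}^2\le2\omega_{j,p}$, therefore yields
$$\mu\omega_{j,p}\le2\mu_n\omega_{j,p}+C2^{-j}.\tag{2}$$

*Step 2: Small brackets.* Let $y\in\mathcal F_\varepsilon(\mu_n)$, and choose $p_j\in\mathcal N_j$ within $h_j$ of $y$. Take a triangle $(x,p_j,q)$ counted by $\omega_{j,p_j}(x)$, and join $y$ to its vertices by minimizing geodesics. Its holonomy is conjugate to the product of those of the three new triangles. Two of them are counted by $\omega(x;y,3h_j)$, and the third has length at most $6h_j$. By Lemma 1(a),
$$\omega_{j,p_j}\le2\omega(\cdot\,;y,3h_j)+Ch_j.$$
Apply Proposition 1 to $\mu_n$, using $\sqrt{d\varepsilon}\le2^{-j}$, and then use (2). This gives
$$(\mu_n+\mu)\,\omega_{j,p_j}\le C2^{-j}\qquad(0\le j\le J).\tag{3}$$

*Step 3: Summing the chain.* Step 1 gives $Z_n(p_0)\le C\tau$. By (1), (3) and (F4),
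$$|Z_n(p_j)-Z_n(p_{j+1})|\le C\sqrt{2^{-j}t_j/n}\le C\tau\sqrt{(j+1)2^{-j}}\qquad(j<J).$$
By (1) and (3), $|Z_n(p_J)-Z_n(y)|\le C2^{-J}\le2C\tau$. Summing gives $Z_n(y)\le C\tau$. ∎

## C Proof of Theorem 3

*Step 1: Observations and candidates.* Split $\mathbb R^{d+1}=V\oplus W$ orthogonally with $\dim W=2$. Let $e_1,\dots,e_{d-2},w$ be an orthonormal basis of $V$. Fix a Cantor set $\Theta\subset[0,1/(10d)]$, and put
$$\mathcal K=\{\cos\theta\,e_i+\sin\theta\,w:\ 1\le i\le d-2,\ \theta\in\Theta\}.$$
This set is disjoint from $-\mathcal K$, so we identify it with its projective image.

There are countably many continuous maps $\mathcal K\to\{\pm1\}$. List them as $\chi_1,\chi_2,\dots$, with each occurring infinitely often. Choose unit vectors $y_j\to o$ in $W$, distinct from one another and from $o$, and all within distance $0.1$ of $o$.

For $x=\cos\theta\,e_i+\sin\theta\,w$, let $\tilde s(x)=\frac12(w-\tan\theta\,e_i)\in V\cap x^\perp$. Using cutoffs, extend this to a smooth vector field $s$ on $\mathbb{RP}^d$ with round norm at most $3/4$ and $s([o])=0$.

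*Step 2: The metric.* Let $A$ be the union, over $j\ge1$ and $x\in\mathcal K$, of the arcs
$$\gamma_{j,x}(t)=[\cos t\,y_j+\sin t\,\chi_j(x)x],\qquad0\le t\le\pi/2,$$
and of the arcs $[\cos t\,o\pm\sin t\,x]$. This set is closed, because each $\chi_j$ is continuous and $y_j\to o$. Choose a smooth $\phi\ge0$ whose zero set is exactly $A$, scale it to be as small as desired, and let $g=e^{2\phi}g_0$. Lemma 2 gives Assumption 1, and $\|s\|\le1$.

The point $[y_j-\chi_j(x)x]$ is not in $A$. Indeed, its $W$-component would force it to lie on some $\gamma_{j,x'}$, with $\chi_j(x')x'=-\chi_j(x)x$. Since $\mathcal K\cap-\mathcal K=\emptyset$, this requires $x'=x$, a contradiction.

Near $[y_j]$, the set $A$ consists only of the arcs $\gamma_{j,x}$. So a projective line through $[y_j]$ contained in $A$ would extend one of these arcs, and would contain the point just excluded. Lemma 2 gives $\operatorname{inj}([y_j])>\pi/2$.

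The arc $\gamma_{j,x}$ still has length $\pi/2$, and it is minimizing because $g\ge g_0$. Hence it is the unique minimizing geodesic, and $[y_j]$ is regular for every law on $\mathcal K\cup\{[o]\}$.

Both $\phi$ and $d\phi$ vanish on $A$, so transport along this arc equals round transport. Its lift runs from $\chi_j(x)x$ to $y_j$. The lifted vector $\chi_j(x)\tilde s(x)$ is orthogonal to the plane of the arc, so it stays constant. Thus
$$\langle f_{[y_j]}([x]),w\rangle=\tfrac12\chi_j(x).\tag{4}$$

*Step 3: Proof of (i).* Let $\mu$ be nonatomic on $\mathcal K$. Any finite sample lies in a clopen set of mass at most $1/2$. Choose $j$ so that $\chi_j=1$ exactly on this set. Then $\mu_n\chi_j=1$ and $\mu\chi_j\le0$, so (4) gives $Z_n([y_j])\ge\frac12$.

*Step 4: The candidates are approximate means.* Let $\mu=(1-p)\delta_{[o]}+p\nu$, where $\nu$ is a law on $\mathcal K$ under which the index $i$ is uniform. Let $\hat p_i$ be the empirical mass of the $i$th copy of $\Theta$. Put $\hat p=\sum_i\hat p_i$ and $\hat q=(\sum_i\hat p_i^2)^{1/2}$, so that $\hat p\le\sqrt d\,\hat q$.

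Let $z$ be a unit vector whose $V$-component has norm $t$. Since $g\ge g_0$,
$$\rho_{[o]}([z])\ge\frac{t^2}2,\qquad\rho_{[x]}([z])\ge\frac{\pi^2}8-\frac{\pi^2}4|\langle x,z\rangle|.$$
Moreover $\int_{\mathcal K}|\langle x,z\rangle|\,d\mu_n\le t(\hat q+\hat p/(10d))\le1.1\,t\hat q$. If $\hat p\le\frac12$, it follows that
$$F_{\mu_n}([z])\ge\frac{\pi^2\hat p}8+\frac{t^2}4-3t\hat q\ge\frac{\pi^2\hat p}8-9\hat q^2.$$
On the other hand, $F_{\mu_n}([y_j])\to\pi^2\hat p/8$. So on the event $\mathcal E_1=\{\hat p\le\frac12,\ 9\hat q^2<\varepsilon\}$, all but finitely many $[y_j]$ lie in $\mathcal F_\varepsilon(\mu_n)$.

For $n\ge d/p$,
$$\mathbb E\hat q^2\le\frac{p^2}{d-2}+\frac pn\le\frac{4p^2}d\le\frac\varepsilon{100}.$$
Markov's inequality gives $\mathbb P(\mathcal E_1^c)\le2p+0.09\le0.19$.

*Step 5: A parity prior.* Identify $\Theta$ homeomorphically with the pairs $(u,v)\in\mathbb F_2^{\mathbb N}\times\mathbb F_2^{\mathbb N}$. Draw independent uniform vectors $a_k\in\mathbb F_2^k$ for $k\ge1$. Given $a=(a_k)$, let $\nu=\nu_a$ be the law under which $i$ and $u$ are independent and uniform, and
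$$v_k=a_k\cdot(u_1,\dots,u_k)\qquad\text{for every }k.$$

Define $k$ so that exactly $k-1$ observations fall in $\mathcal K$. They give $k-1$ linear equations for $a_k$. The coefficient matrix is uniform, so it has full row rank with probability $\prod_{l=2}^k(1-2^{-l})\ge\frac12$. Call this event $\mathcal E_2$.

On $\mathcal E_2$ there are two solutions. They are equally likely given all the data, because the coefficients are independent of $a$, and each $v_l$ with $l\ne k$ involves only the independent vector $a_l$. Let $\hat a$ be the lexicographically first solution, and set
$$\chi=(-1)^{v_k+\hat a\cdot(u_1,\dots,u_k)}.$$
This function is continuous, and $\nu_a\chi=\mathbf 1\{\hat a=a_k\}$.

*Step 6: Proof of (ii).* On $\mathcal E_1\cap\mathcal E_2$, let $\hat y$ be the first $[y_j]\in\mathcal F_\varepsilon(\mu_n)$ with $\chi_j=\chi$. For all other samples, use a measurable selection from $\mathcal F_0(\mu_n)$.

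The event $\mathcal E_1\cap\mathcal E_2$ is determined by the data and has probability at least $0.31$. On it $\hat y$ is regular. By (4), $\langle m(\hat y),w\rangle$ equals $0$ or $p/2$, each with posterior probability $\frac12$. Every estimator therefore errs by at least $p/4$ with conditional probability at least $\frac12$. Averaging over the data and the prior proves (ii). ∎

## D Proof of Theorem 4

Throughout, $d$ is large and $h=d^{-1/8}$. Split $\mathbb R^{d+1}=V\oplus W\oplus\mathbb Rw$ orthogonally, with $\dim V=\lceil d/2\rceil$, $\dim W=\lfloor d/2\rfloor$ and $|w|=1$.

*Step 1: Atoms and candidates.* Let $x_1,\dots,x_N$ be the union of $\lfloor\frac18\log d\rfloor$ orthonormal bases of $V$, chosen so that $|\langle x_i,x_j\rangle|\le0.1$ for $i\ne j$. Independent random bases have this property with probability at least $1-2N^2e^{-cd}$. Note that $N\sim\frac1{16}d\log d$. Let $\mu$ be uniform on the points $[x_i]$.

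For a unit vector $z$, put $\eta_i(z)=h+h^{-3}|\langle z,x_i\rangle|$. Since $\frac1N\sum_i\langle z,x_i\rangle^2\le2/d=2h^8$,
$$\Big(\frac1N\sum_i\eta_i(z)^2\Big)^{1/2}\le3h.\tag{5}$$

Choose unit vectors $y_\sigma\in W$, indexed by $\sigma\in\{\pm1\}^N$, with $|y_\sigma\pm y_{\sigma'}|\ge5h$ for $\sigma\ne\sigma'$. This is possible because a maximal family with this separation has size at least
$$(c/h)^{\dim W-1}=\exp\big((\tfrac1{16}-o(1))\,d\log d\big)\ge2^N.$$

*Step 2: The metric.* Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix a smooth $b\ge0$ supported in $[0.1,0.2]$ with integral one. For parameters $t_\sigma\in[-1,1]$, to be chosen in Step 4, define
$$q_{i\sigma}=4+t_\sigma+\sigma_i-\frac1N\sum_l\sigma_l\in[1,7],\qquad\psi_i(z)=7-\sum_\sigma q_{i\sigma}\,\beta\big(|z-\sigma_iy_\sigma|/h\big).$$
The summands have disjoint supports. Hence $0\le\psi_i\le7$, $|\nabla\psi_i|\le C/h$ and $\|\nabla^2\psi_i\|_{\rm op}\le C/h^2$.

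Use polar coordinates $\cos r\,x_i+\sin r\,\theta$ about $x_i$, with $\theta\perp x_i$ a unit vector. On the cap $r\le0.2$, put
$$g=\big(1+h^3b(r)\psi_i(\theta)\big)^2g_0.$$
Use the antipodal image of this metric about $-x_i$, and $g_0$ elsewhere. The $2N$ caps are disjoint, so this defines a smooth metric on $\mathbb{RP}^d$. Lemma 2 applies with $\eta=O(h)$. Let $s$ be a smooth vector field with $\|s\|\le1$ whose lift equals $w$ at every $x_i$.

*Step 3: Distances.* We claim that
$$\widetilde{\operatorname{dist}}(x_i,z)\ge\frac\pi2+h^3\big(\psi_i(z)-C\eta_i(z)\big)\qquad\text{for all }z\in S^d,\tag{6}$$
and that, if $z$ is within $2h$ of a unit vector of $W$,
$$\widetilde{\operatorname{dist}}(x_i,z)\le\frac\pi2+h^3\big(\psi_i(z)+C\eta_i(z)\big).\tag{7}$$
If $|\langle z,x_i\rangle|>\frac12$, then (6) is trivial for large $C$. Otherwise the polar coordinates of $z$ satisfy $|r-\pi/2|+|\theta-z|\le C|\langle z,x_i\rangle|$. The function
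$$u=r+h^3\psi_i(\theta)\int_0^rb$$
then has $u(z)=\pi/2+h^3\psi_i(z)+O(|\langle z,x_i\rangle|)$ and $u(z)<3$.

On $0<r\le3$ we have $|du|_{g_0}^2\le(1+h^3b\psi_i)^2+Ch^4$. The other caps only increase the metric, so $|du|_g\le1+Ch^4$ there. A path from $x_i$ to $z$ either leaves $\{r\le3\}$, and has length at least $3$, or stays inside it and has length at least $u(z)-Ch^4$. This proves (6).

In the case of (7), the radial path satisfies $|\langle\cdot,x_j\rangle|\le0.1+O(h)$ for $j\ne i$. It misses all the other caps, so its length is exactly $u(z)$. This proves (7).

Define disjoint compact sets $U_\sigma=\{[z]:|z|=1,\ |z-y_\sigma|\le2h\}$. On $U_\sigma$, always take the lift $z$ near $y_\sigma$, and put $\lambda_\sigma=\beta(|z-y_\sigma|/h)$. Then
$$\psi_i(\sigma_iz)=7-q_{i\sigma}\lambda_\sigma,\qquad\psi_i(-\sigma_iz)=7.\tag{8}$$
Outside $\bigcup_\sigma U_\sigma$, both values $\psi_i(\pm z)$ equal $7$.

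Normalize the losses by
$$G_i=\frac2{\pi h^3}\Big(\rho_{[x_i]}-\frac{\pi^2}8\Big)-7.$$
If the distance to $[x_i]$ is $\pi/2+h^3\Delta$, then $G_i=\Delta-7+h^3\Delta^2/\pi$. Projective distance is the minimum over the two lifts, and $h\le\eta_i\le2h^{-3}$. So (6)–(8) give
$$G_i=-q_{i\sigma}\lambda_\sigma+O(\eta_i)\ \text{ on }U_\sigma,\qquad G_i\ge-C\eta_i\ \text{ outside }\textstyle\bigcup_\sigma U_\sigma.\tag{9}$$

*Step 4: Exact ties in the population.* Let $G=\frac1N\sum_iG_i$. By (5) and (9), uniformly in the parameters,
$$G=-(4+t_\sigma)\lambda_\sigma+O(h)\quad\text{on }U_\sigma.\tag{10}$$
Distances depend continuously on $(t_\sigma)$, uniformly in their endpoints. Hence
$$(t_\sigma)_\sigma\longmapsto\Big(t_\sigma+4+\min_{U_\sigma}G\Big)_\sigma$$
is a continuous map from $[-1,1]^{2^N}$ into $[-Ch,Ch]^{2^N}$. Choose the parameters to be a fixed point, which exists by Brouwer's theorem. Then $t_\sigma=O(h)$ and
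$$\min_{U_\sigma}G=-4\qquad\text{for every }\sigma.\tag{11}$$
The metric is now fixed and does not depend on $n$.

*Step 5: Sampling noise.* Let $\xi_i=\mu_n\{[x_i]\}-1/N$ and $S=\sum_i|\xi_i|$. Since $n\ge N$, the centered binomial variable $n\xi_i$ has variance of order $n/N$ and fourth moment $O((n/N)^2)$. Hölder's inequality gives $\mathbb ES\ge c\sqrt{N/n}$. The Efron–Stein inequality gives $\operatorname{Var}S\le2/n$. Also $\mathbb E\|\xi\|_2^2\le1/n$.

By the Chebyshev and Markov inequalities, with probability at least $0.9$,
$$S\ge c\sqrt{N/n},\qquad\|\xi\|_2\le5/\sqrt n.$$
Work on this event. By (5) and Cauchy–Schwarz, uniformly in $z$,
$$\sum_i|\xi_i|\,\eta_i(z)=O(hS).\tag{12}$$
Since $S\le2$, it also follows that $\sum_i\mu_n\{[x_i]\}\eta_i(z)=O(h)$.

*Step 6: The Fréchet mean follows the noise.* The empirical Fréchet means are the minimizers of $\widehat G=G+\sum_i\xi_iG_i$. Since $\sum_i\xi_i=0$, equations (9) and (12) give
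$$\widehat G=G-\lambda_\sigma\langle\xi,\sigma\rangle+O(hS)\quad\text{on }U_\sigma.\tag{13}$$
Choose $\sigma^*$ with $\langle\xi,\sigma^*\rangle=S$. At a minimizer of $G$ on $U_{\sigma^*}$, equations (10) and (11) force $\lambda_{\sigma^*}=1-O(h)$. Hence $\min\widehat G\le-4-S/2$.

Let $\hat y$ be any minimizer of $\widehat G$. By (9), $\widehat G\ge-Ch$ outside $\bigcup_\sigma U_\sigma$, and $\widehat G\ge-7\lambda_\sigma-Ch$ on $U_\sigma$. So $\hat y$ lies in some $U_\sigma$, with $\lambda_\sigma(\hat y)\ge\frac12$. Since $G(\hat y)\ge-4$, equation (13) gives
$$\langle\xi,\sigma\rangle\ge S/3.\tag{14}$$

*Step 7: Transport reproduces the signs.* Write $\hat y=[z]$ with $|z-y_\sigma|\le2h$. We claim that
$$\langle f_{\hat y}([x_i]),w\rangle=\sigma_i+O\big(\sqrt h+\eta_i(z)\big).\tag{15}$$
This is trivial unless $\eta_i(z)$ is below a small absolute constant. In that case, (6)–(8) and $q_{i\sigma}\lambda_\sigma\ge\frac12$ show that $\sigma_iz$ is strictly closer to $x_i$ than $-\sigma_iz$ is. So every minimizing geodesic from $[x_i]$ to $\hat y$ lifts to a curve $\gamma$ from $\sigma_ix_i$ to $z$, of length at most $\pi/2+O(h^3)$.

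Let $a_1,a_2$ be the round distances from a point of $\gamma$ to the orthogonal vectors $\sigma_ix_i$ and $y_\sigma$. Then $\pi/2\le a_1+a_2\le\pi/2+O(h)$, so
$$\cos^2a_1+\cos^2a_2=1+\cos(a_1+a_2)\cos(a_1-a_2)\ge1-O(h).$$
As $w$ is orthogonal to both vectors, $|\langle\gamma,w\rangle|=O(\sqrt h)$ along the curve.

Let $Y$ be the $g$-parallel field along $\gamma$ starting at $\sigma_iw$, which is the lift of $s([x_i])$ at $\sigma_ix_i$. The conformal factor has gradient $O(h^2)$, so in ambient coordinates
$$\dot Y=-\langle Y,\dot\gamma\rangle\gamma+O(h^2|\dot\gamma|),\qquad|Y|\le1.$$
Thus $\langle Y,w\rangle$ changes by $O(\sqrt h)$, which proves (15).

Finally, (12), (14) and (15) give
$$Z_n(\hat y)\ge\sum_i\xi_i\langle f_{\hat y}([x_i]),w\rangle\ge\frac S3-O(\sqrt h\,S)\ge\frac S4\ge c\sqrt{\frac{d\log d}n}.\qquad∎$$

## E Proof of Theorem 1

The upper bound follows by integrating the tail bound of Theorem 2 and using $Z_n\le2$.

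For the lower bound, put $a=\min\{1,\sqrt{d\log d/n}\}$. Let $d'$ be the largest positive integer with $d'\le d$ and $d'\log d'\le n$.

Suppose $d'\ge d_0$, and take the example of Theorem 4 in dimension $d'$. If $d'<d$, form its product with the unit sphere $S^{d-d'}$, and put all the mass on one slice. Assumption 1 still holds with $\Lambda=4$. The Fréchet means and the relevant minimizing geodesics stay in that slice. Hence
$$R_\Lambda(d,n,0)\ge c\sqrt{d'\log d'/n}\ge c'a.$$

If $d'<d_0$, then either $d<d_0$ or $n<d_0\log d_0$, so $a\le C/\sqrt n$. Take the trivial flat line bundle over $S^d$, with $s=\pm1$ on two equally likely points. Then $\mathbb EZ_n\ge c/\sqrt n$ at any reference point. In both cases $R_\Lambda(d,n,\varepsilon)\ge R_\Lambda(d,n,0)\ge ca$.

It remains to include the floor when $\varepsilon>0$. Let $p=\frac1{20}\min\{1,\sqrt{d\varepsilon}\}$. If $n\ge d/p$, Theorem 3(ii) with $\hat m=\bar Y_n(\hat y)$ gives $R_\Lambda(d,n,\varepsilon)\ge cp$. Otherwise $p\le\min\{1,d/n\}\le a$. Thus $R_\Lambda(d,n,\varepsilon)\ge c\max\{a,p\}$, which is the stated lower bound. ∎
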